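# The Minimal Order of Fixed-Time Parameter Adaptation with a Moving Nullspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many states are needed to learn a parameter-affine uncertainty in fixed time when the regressor is rank deficient and its nullspace moves. There are $p$ parameters. The nullspace has dimension at most $d$ and turns by at most $\kappa$ per sample, and the regressor is persistently exciting with window $T$ and level $\alpha$. After a fixed time, the error must be at most proportional to the noise bound. Estimators may be nonlinear, discontinuous and time-varying, and may use finite logic, but their updates must be definable in an o-minimal structure (for example, semialgebraic). For $\alpha\le 1/(50d)$ and $T\ge 7d/\kappa$, the least order is shown to be exactly $\max\{p,\lfloor(d+2)^2/4\rfloor\}$ when $\kappa^2T\le\alpha/16$, and exactly $\max_{q\le d}(q+1)(p-q)$ when $\kappa^2T\ge5000d^2\alpha$. For sampled Hölder regressors with a small excitation level, the two regimes are separated by the exponent $1/2$. An example with $d=1$ shows that the second value can be beaten if the noise requirement is dropped.

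**Keywords:** parameter estimation; fixed-time stability; rank-deficient regressors; lower bounds.

## 1. Introduction

An adaptive safety filter pays for parameter error with a margin, so it benefits from an error bound that falls to the noise level by a known time. Black, Arabi and Panagou [1] proposed an adaptation law for this purpose. It has only $p$ states, the parameter estimates themselves, and it permits a rank-deficient regressor. When its gain is tuned to the noise bound, the radius of its residual set is proportional to that bound. These guarantees assume that the nullspace of the regressor does not move. This paper asks what it costs to remove that assumption.

Existing fixed-time designs lie at two extremes. The $p$-state laws of [1] and [2] use a constant nullspace or full column rank. Designs that rely on excitation instead carry a $p\times p$ matrix, such as a Gram matrix [3], an extended regressor [4], or a state-transition matrix [5]. Their order is quadratic in $p$ even if the regressor misses only one direction at a time.

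Known lower bounds do not say whether this is necessary. Abelson [6] and Luo and Tsitsiklis [7] introduced rank arguments for counting smooth real-valued messages. Alvarez [8] showed that a continuous state reproducing the ridge estimate after every sample needs $p(p+3)/2$ coordinates, but a fixed-time estimator may discard data and wait. Memory bounds for parity learning [9] and streaming regression [10–12] count bits, and they concern data that arrive one equation at a time. None of these results accounts for the dimension or the speed of a nullspace.

In this paper, the minimal order is found exactly in two regimes, for sampled-data estimators with o-minimally definable updates and noise-proportional error. Under the parameter conditions of Theorem 4, the values for $d\le p/2$ are:

| Nullspace motion | Minimal order | $p=100$, $d=18$ |
|---|---|---|
| slow, $\kappa^2T\le\alpha/16$ | $\max\{p,\lfloor(d+2)^2/4\rfloor\}$ | 100 |
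| fast, $\kappa^2T\ge5000d^2\alpha$ | $(d+1)(p-d)$ | 1558 |

A Gram-matrix estimator uses 5150 states in this example. Under slow motion, $p$ real states and a finite logic variable suffice up to nullity $2\sqrt p-2$. Under fast motion, the estimator needs as many states as it takes to store the whole affine set of parameters consistent with one sample, however long it is allowed to wait. The deciding quantity is $\kappa^2T$, the quadratic variation available to the nullspace in one excitation window.

The slow estimator and the fast lower bound are opposite sides of a game in which one player names a direction and the other chooses a step along it. The square-root behavior of such games is familiar from Spencer's balancing games [13] and from Kohn and Serfaty [14]. Tracking affine subspaces of consistent parameters goes back to [9], and the dimension count is in the spirit of [6, 7]. The main new step is a proof that *every* definable estimator of low order is a player of this game.

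Section 2 states the problem. Section 3 constructs the estimators, and Section 4 proves the matching lower bounds. Section 5 treats Hölder regressors and the role of noise, and Section 6 lists what remains open.

## 2. Mathematical Preliminaries

Euclidean and operator norms are written $\|\cdot\|$. The nullspace and rowspace of a matrix are $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$. A *projector* is always orthogonal, and $\Pi_V$ projects onto $V$. The $q$-dimensional linear subspaces of $\mathbb R^p$ form the manifold $\mathrm{Gr}_q$, with distance $\|\Pi_V-\Pi_{V'}\|$. The direction space of an affine subspace $A$ is $\vec A$. A $q$-dimensional affine subspace of $\mathbb R^r$ is a graph over $q$ of the coordinates, so it is described by a finite label and $(q+1)(r-q)$ real numbers.

As in [1], consider
$$\dot x=f(x)+g(x)u+\Delta(x)\theta^*,\qquad \theta^*\in\Theta\subset\mathbb R^p,$$
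where $\Theta$ is a polytope with nonempty interior. Sampling $\dot x-f-gu$ and multiplying by the pseudoinverse of $\Delta$ gives
$$y_k=M_k\theta^*+\delta_k,\qquad \delta_k\in\mathcal R(M_k),\quad\|\delta_k\|\le\Upsilon,\quad k\ge1. \tag{1}$$
Here $M_k$ is the projector onto $\mathcal R(\Delta)$. If the nonzero singular values of $\Delta$ are bounded below, this normalization changes the noise bound by at most a constant factor. Write $\Omega_k=y_k+\mathcal N(M_k)$. The sequence $(M_k)$ is treated as exogenous.

**Assumption 1.** For known integers $1\le d<p$ and $T\ge1$, and known $\alpha,\kappa\in(0,1]$, the following hold for all $k\ge1$:
$$\dim\mathcal N(M_k)\le d,\qquad \frac1T\sum_{j=k}^{k+T-1}M_j\succeq\alpha I,\qquad \|M_{k+1}-M_k\|\le\kappa. \tag{2}$$

The value $\kappa=1$ permits arbitrary switching.

An o-minimal structure on the real field is a collection of sets, called *definable*, that contains the semialgebraic sets and is closed under products, Boolean operations and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. Three facts from [15, Chs. 3, 6, 7] are used:

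- First-order formulas in definable sets define definable sets.
- A definable family of nonempty sets has a definable selection.
- Finitely many definable maps are $C^1$, with components of constant sign, on each cell of some finite cell decomposition.

**Definition 1.** An *estimator of order $m$* is a system
$$z_k=F_k(z_{k-1},M_k,y_k,\Upsilon)\in\mathbb R^m,\qquad \hat\theta_k=H_k(z_k,\Upsilon),$$
with $z_0$ fixed. It is *tame* if all the $F_k$ are definable in one o-minimal structure. The readouts $H_k$ are arbitrary.

**Remark 1.** Finite logic variables are free, because $\{1,\dots,J\}\times\mathbb R$ embeds semialgebraically in $\mathbb R$. Tame updates may combine comparisons, real powers, exponentials, and analytic maps on compact boxes [16]. They therefore include one-sample flows of analytic differential equations on such boxes, with held inputs. They also include the law of [1] with scalar gain $\gamma$ and held data (1). Indeed, its residual $v$ shrinks radially, and $r=\|v\|^{2/\mu}$ solves $\dot r=-(2\gamma/\mu)(ar^2+b)$ until it vanishes. Some regularity is indispensable, since interleaving digits would put all the data in one state.

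**Lemma 1.** *Let $U\subset\mathbb R^D$ be nonempty, open and definable, and let $z_\Upsilon:U\to\mathbb R^m$, $0<\Upsilon<\Upsilon_0$, be jointly definable, with $m<D$. Then there is a ball $U'\subset U$ on which, for all small $\Upsilon$, the map $z_\Upsilon$ is $C^1$ and has a $C^1$ unit vector field $X_\Upsilon$ with $Dz_\Upsilon X_\Upsilon=0$. Moreover, $X_\Upsilon$ converges uniformly on $U'$ to a $C^1$ unit field $X$ as $\Upsilon\to0$.*

*Proof.* Take cell decompositions with $\Upsilon$ as the last coordinate. Over an open cell of $U$, the lowest band with $\Upsilon>0$ contains the product of a closed ball and an interval $(0,\Upsilon_1)$. Thus any definable map is $C^1$, with components of constant sign, on some such product.

Apply this first to $z$, then to a definable selection $X_\Upsilon$ of a unit vector in $\ker Dz_\Upsilon$, and then to $\partial X_\Upsilon/\partial\Upsilon$. Each component of $X_\Upsilon$ is now bounded and monotone in $\Upsilon$. The pointwise limit $X$ therefore exists and is definable, so it is $C^1$ on a smaller closed ball. Dini's theorem gives uniform convergence there. ∎

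Let $\tilde\theta_k=\theta^*-\hat\theta_k$.

**Problem 1.** Find the least order $m^*$ of a tame estimator for which there are constants $k_0$ and $C$ such that
$$\|M_{k+1}\tilde\theta_k\|\le C\Upsilon\qquad\text{for all }k\ge k_0, \tag{3}$$
for all $\Upsilon\in(0,1]$, all $\theta^*\in\Theta$, and all data satisfying (1) and (2).

Condition (3) asks only that the uncertainty be predicted at the next sample. The estimators below bound the entire parameter error. Define
$$m_{\rm slow}=\max\left\{p,\left\lfloor\frac{(d+2)^2}{4}\right\rfloor\right\},\qquad m_{\rm fast}=\max_{0\le q\le d}(q+1)(p-q).$$

## 3. Parameter Adaptation

Both estimators of this section shrink an affine subspace to a point. They output a fixed element of $\Theta$ until that happens, and the nearest point of $\Theta$ afterward. This projection does not increase the error. Neither estimator uses $\Upsilon$, and both are exact when there is no noise.

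**Theorem 1.** *Under Assumption 1, there is a semialgebraic estimator of order $m_{\rm fast}$ with $\|\tilde\theta_k\|\le2(1+\alpha^{-1/2})^d\,\Upsilon$ for all $k\ge dT+1$.*

*Proof.* Store an affine subspace $A$, initially $\Omega_1$. At each later sample, test whether some unit vector $v\in\vec A$ has $\|M_kv\|^2\ge\alpha$. If so, select one and intersect $A$ with the hyperplane $v^\top(M_k\theta-y_k)=0$. This lowers $\dim A$ by one. By (2), it happens at least once in every $T$ samples until $A$ is a point. Storing $A$ takes at most $m_{\rm fast}$ real numbers.

Let $\epsilon=\operatorname{dist}(\theta^*,A)$, so that initially $\epsilon\le\Upsilon$. Moving the nearest point of $A$ along $v$ reaches the hyperplane within distance $(\epsilon+\Upsilon)/\sqrt\alpha$. Each intersection therefore multiplies $\epsilon+\Upsilon$ by at most $1+\alpha^{-1/2}$. ∎

The next estimator stores only a $(d+1)$-dimensional image of its affine subspace. It recovers the other coordinates from the next sample.

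**Theorem 2.** *Under Assumption 1, suppose that $16\kappa^2T\le\alpha$. Then there is a semialgebraic estimator of order $m_{\rm slow}$ with $\|\tilde\theta_k\|\le2(3+2\kappa^{-2})^{dT}\,\Upsilon$ for all $k\ge dT+1$.*

*Proof.* Since $\kappa\le1/4$, the nullity is constant in time. It may be taken equal to $d$, because $m_{\rm slow}$ is nondecreasing in $d$ and nullity zero is trivial. Fix finite $\kappa$-nets of $\mathrm{Gr}_d$, of the unit sphere, and of the unit ball.

*Stored data.* The estimator works with affine subspaces $A_k\subset\Omega_k$, starting from $A_1=\Omega_1$. When $A_k$ is a point, that point is stored permanently in $p$ states. Otherwise, let $q=\dim A_k$ and select three net elements:

- a unit vector $u$ within $\kappa$ of $\vec A_k$, reselected only at $k=1$ and when the dimension has just dropped;
- a vector $w_k$ with $\|w_k\|\le1$, within $\kappa$ of $u-v_k$, where $v_k=\Pi_{\vec A_k}u$;
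- a subspace $E_k\in\mathrm{Gr}_d$ within $\kappa$ of $\mathcal N(M_k)$.

These are logic variables. The real states hold the image of $A_k$ under $\theta\mapsto(\Pi_{E_k}\theta,\,w_k^\top\theta)$. The map $\Pi_{E_k}$ is injective on $\Omega_k$, so this image is a $q$-dimensional affine subspace of a $(d+1)$-dimensional space. It takes
$$(q+1)(d+1-q)\le\lfloor(d+2)^2/4\rfloor$$
real numbers.

*Update.* The subspace $E_k$ is within $2\kappa\le1/2$ of $\mathcal N(M_{k+1})$. Hence
$$\|h\|\le2\|M_{k+1}h\|\qquad\text{for all }h\perp E_k. \tag{4}$$
In particular, $\Pi_{E_k}$ maps $\Omega_{k+1}$ bijectively onto $E_k$. For $a\in A_k$, let $a'\in\Omega_{k+1}$ be the point with $\Pi_{E_k}a'=\Pi_{E_k}a$. These points form a $q$-dimensional affine subspace $A'$, which carries the affine function
$$\ell(a')=w_k^\top(a'-a).$$
Both $A'$ and $\ell$ are determined by the stored data and the new sample. If the gradient of $\ell$ on $A'$ has norm at least $\kappa^2$, set $A_{k+1}=\{\ell=0\}$, and call this a *cut*. Otherwise set $A_{k+1}=A'$. All these operations are semialgebraic.

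*Cuts must occur.* Put $e_k=\|u-v_k\|$, and suppose that there is no cut at time $k+1$. Let $v_k+h\in\vec A_{k+1}$ be the vector with $h\perp E_k$. Then $M_{k+1}h=-(M_{k+1}-M_k)v_k$, so (4) gives $\|h\|\le2\kappa$. The absence of a cut gives
$$|w_k^\top h|\le\kappa^2\|v_k+h\|\le\tfrac32\kappa^2.$$
Therefore
$$e_{k+1}^2\le\|u-v_k-h\|^2\le e_k^2+2|w_k^\top h|+2\kappa\|h\|+\|h\|^2\le e_k^2+11\kappa^2.$$
Suppose that no cut occurs in the $T$ samples following a selection of $u$. At each of those samples,
$$\|M_ju\|^2\le e_j^2\le12\kappa^2T<\alpha,$$
which contradicts (2). Thus $A_k$ is a point by time $dT+1$.

*Noise.* Let $a\in A_k$ be nearest to $\theta^*$, at distance $\epsilon_k$. By (4), $\|a'-a\|\le2(\epsilon_k+\Upsilon)$, and the same bound holds for $|\ell(a')|$. If there is a cut, $a'$ is within $\kappa^{-2}|\ell(a')|$ of $A_{k+1}$. In either case,
$$\epsilon_{k+1}+\Upsilon\le(3+2\kappa^{-2})(\epsilon_k+\Upsilon).$$
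Since $\epsilon_1\le\Upsilon$, the bound follows. ∎

**Remark 2.** Both theorems keep $\hat\theta_k$ in $\Theta$ and supply a known error bound, as a robust barrier condition requires. They minimize the number of real states only. The noise gain and the logic set in Theorem 2 are large, and no attempt has been made to reduce them.

## 4. Lower Bounds on the Order

Fix $0\le q<p$ and $V_0\in\mathrm{Gr}_q$, and consider the following game. In round $k=0,1,\dots$:

1. The first player names $W_k\in\mathrm{Gr}_{q+1}$ with $W_k\supset V_k$.
2. The second player chooses $V_{k+1}\in\mathrm{Gr}_q$ with $V_{k+1}\subset W_k$, and a nonzero projector $\bar M_{k+1}$ with $\bar M_{k+1}V_{k+1}=0$.

Informally, $V_k$ consists of directions that the estimator has not resolved. Lack of memory forces it to give up one more direction.

**Theorem 3.** *For every tame estimator of order $m<(q+1)(p-q)$, the first player has a strategy under which every resulting sequence $(\bar M_j)$ has the following property. For all $k\ge0$, $\eta>0$ and $C>0$, and all sufficiently small $\Upsilon$, there are $\theta^*\in\Theta$ and data (1) such that*
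$$\|M_j-\bar M_j\|\le\eta\quad(j\le k+1),\qquad \|M_{k+1}\tilde\theta_k\|>C\Upsilon.$$

The proof uses the following notions. Fix $\bar M_1,\dots,\bar M_k$ and $\eta$, and tune the estimator to $\Upsilon$. Let $\Lambda_k(z,\epsilon)$ be the set of $\theta\in\Theta$ for which some data lead to $z_k=z$, with $\|M_j-\bar M_j\|\le\eta$ and with noise at most $\epsilon$ relative to $\theta$. These sets are jointly definable in $(z,\epsilon,\Upsilon)$. Reusing the same data shows that
$$\theta\in\Lambda_k(z,\epsilon),\ \ \theta'\in\Theta\quad\Longrightarrow\quad\theta'\in\Lambda_k(z,\epsilon+\|\theta'-\theta\|). \tag{5}$$

**Definition 2.** A family $\mathcal V$ of linear subspaces is *$(k,\eta)$-concealed* if, for every $R>0$ and all sufficiently small $\Upsilon$, there is a closed ball $\mathbb B\subset\Theta$ of radius $R\Upsilon$ with this property: for each $V\in\mathcal V$ and $\theta\in\mathbb B$, some state $z$ satisfies
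$$(\theta+V)\cap\mathbb B\subset\Lambda_k(z,\Upsilon/R). \tag{6}$$

Every family is concealed at time $0$. Concealment is preserved when $\eta$ is increased, and when members are replaced by their subspaces.

It also passes from $k$ to $k+1$ if each $V\in\mathcal V$ is annihilated by a projector $M$ within $\eta$ of $\bar M_{k+1}$. Indeed, the sample $(M,M\theta)$ is exact for every point of $\theta+V$, so all points in (6) can reach a common next state.

**Lemma 2.** *Let $m<(q+1)(p-q)$, and let a nonempty open set $\mathcal V\subset\mathrm{Gr}_q$ be $(k,\eta)$-concealed. Then there are a nonempty open $\mathcal V'\subset\mathcal V$ and a $C^1$ map $W:\mathcal V'\to\mathrm{Gr}_{q+1}$ such that $W(V)\supset V$ and the family $\{W(V):V\in\mathcal V'\}$ is $(k,\eta)$-concealed.*

*Proof.* Choose orthonormal coordinates $(\xi,\zeta)\in\mathbb R^q\times\mathbb R^{p-q}$ in which a member of $\mathcal V$ is $\{\zeta=0\}$. Shrink $\mathcal V$ to the graphs of matrices $B$ with $\|B\|<r$, for some $r\le1/4$.

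For given $\Upsilon$, the values of $R$ for which a ball as in Definition 2 exists form a bounded interval with left endpoint $0$. Let $R(\Upsilon)$ be half its right endpoint. This function is definable and tends to infinity as $\Upsilon\to0$. Select the center $c(\Upsilon)$ of a corresponding ball definably, and rescale by
$$\theta=c(\Upsilon)+R(\Upsilon)\Upsilon\,x.$$

For $\|B\|,\|b\|<r$, definably select a state $z_\Upsilon(B,b)$ satisfying (6) for the plane $\{x=(\xi,B\xi+b)\}$. Points of this plane with $\|\xi\|\le1/2$ lie in the open unit ball. The pair $(B,b)$ has $(q+1)(p-q)>m$ coordinates, so Lemma 1 provides a ball $U'$ and fields $X_\Upsilon\to X=(X^B,X^b)$.

Take $(B_0,b_0)$ in the interior of $U'$. Since $X\ne0$, there is $\xi_0$ with $\|\xi_0\|<1/2$ and $X^B\xi_0+X^b\ne0$ at $(B_0,b_0)$. Put $\zeta_0=B_0\xi_0+b_0$ and $x_0=(\xi_0,\zeta_0)$. For $B$ in a small closed ball about $B_0$, define
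$$\omega_B=(B,\ \zeta_0-B\xi_0),\qquad \nu(B)=X^B(\omega_B)\xi_0+X^b(\omega_B)\ne0,$$
$$W(B)=\{(h,\ Bh+t\nu(B)):h\in\mathbb R^q,\ t\in\mathbb R\}.$$
The map $W$ is $C^1$, and $W(B)$ contains the graph of $B$.

To prove concealment, fix $R'>0$ and put $\rho=R'/R(\Upsilon)$, which tends to zero. The ball of radius $\rho$ about $x_0$ corresponds to a ball of radius $R'\Upsilon$ in $\Theta$. Let $x=(\xi,\zeta)$ lie in it, and set
$$\omega=(B,\ \zeta-B\xi),\qquad z=z_\Upsilon(\omega).$$
Any point of $x+W(B)$ in the same ball has the form
$$x'=(\xi+h,\ \zeta+Bh+t\nu(B)),\qquad \|h\|+|t|=O(\rho).$$

Follow the integral curve of $X_\Upsilon$ from $\omega$ for time $t$. The state $z_\Upsilon$ remains equal to $z$ along it. By uniform convergence and continuity of $X$, the endpoint is $\omega+tX(\omega_B)+o(\rho)$. The plane with these parameters contains the point
$$\bigl(\xi+h,\ \zeta+Bh+t\nu(B)+o(\rho)\bigr).$$
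All estimates are uniform in $B$, $x$ and $x'$.

In the original scale, $x'$ is therefore within $o(1)R'\Upsilon$ of $\Lambda_k(z,\Upsilon/R(\Upsilon))$. By (5), it belongs to $\Lambda_k(z,\Upsilon/R')$ for all small $\Upsilon$. ∎

The next lemma allows the unresolved subspace to be moved anywhere inside $W$ without losing openness.

**Lemma 3.** *Let $\mathcal V'\subset\mathrm{Gr}_q$ be open, and let $W:\mathcal V'\to\mathrm{Gr}_{q+1}$ be $C^1$ with $W(V)\supset V$. Let $V^\circ\in\mathcal V'$, and let $V'\in\mathrm{Gr}_q$ be contained in $W(V^\circ)$. Then the set of $q$-dimensional subspaces contained in some $W(V)$ has interior points arbitrarily close to $V'$.*

*Proof.* For $a\notin W(V)^\perp$, let $\Psi(V,a)$ be the projector onto $W(V)\cap a^\perp$:
$$\Psi(V,a)=\Pi_{W(V)}-\frac{\Pi_{W(V)}aa^\top\Pi_{W(V)}}{a^\top\Pi_{W(V)}a}.$$
The entries of $D\Psi(V^\circ,a)$ are rational functions of $a$.

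Let $w(V)$ be a local $C^1$ unit normal to $V$ within $W(V)$. Since $\Psi(V,w(V))=\Pi_V$, the derivative has rank $\dim\mathrm{Gr}_q$ at $a=w(V^\circ)$. A minor of that size is thus a nonzero rational function of $a$. Hence $\Psi$ is a submersion into $\mathrm{Gr}_q$ at $(V^\circ,a)$ for a dense set of $a$. Choose such an $a$ close to a unit normal of $V'$ within $W(V^\circ)$, and use that submersions are open. ∎

*Proof of Theorem 3.* The strategy maintains the following invariant: for every $\eta>0$, some nonempty open subset of $\mathrm{Gr}_q$, lying within $\eta$ of $V_k$, is $(k,\eta)$-concealed. This holds at $k=0$.

Suppose that it holds at time $k$. Take $\eta_i\to0$, and apply Lemma 2 to obtain maps $W^i$. Choose a point $V_i^\circ$ in the domain of each. Along a subsequence, $W^i(V_i^\circ)$ converges to some $W_k\supset V_k$. The first player names this $W_k$.

Let $(V_{k+1},\bar M_{k+1})$ be any legal reply, and fix $\eta>0$. For large $i$, one has $\eta_i\le\eta$, and $W^i(V_i^\circ)$ contains a $q$-dimensional subspace close to $V_{k+1}$. By Lemma 3, there are $(k,\eta)$-concealed open subsets of $\mathrm{Gr}_q$ arbitrarily close to $V_{k+1}$.

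Each member of such a set equals $OV_{k+1}$ for an orthogonal matrix $O$ close to $I$. It is annihilated by $O\bar M_{k+1}O^\top$, which is within $\eta$ of $\bar M_{k+1}$ if the set is close enough. The set is then $(k+1,\eta)$-concealed, and the invariant is restored.

Finally, fix $k$, $\eta$ and $C$. By Lemma 2, some line $\mathbb Rw$, with $\|w\|=1$, is $(k,\eta)$-concealed. Since $\bar M_{k+1}\ne0$, a small rotation gives a projector $M_{k+1}$ within $\eta$ of it with $M_{k+1}w\ne0$. Choose $R\ge1$ with $R\|M_{k+1}w\|>C$.

For small $\Upsilon$, Definition 2 gives two parameters $c\pm R\Upsilon w$ that reach the same state under noise at most $\Upsilon$. They receive the same estimate. For one of them, $\|M_{k+1}\tilde\theta_k\|\ge R\Upsilon\|M_{k+1}w\|>C\Upsilon$. ∎

It remains to show that the second player can produce an admissible regressor. The following is the main result.

**Theorem 4.** *Suppose that $\alpha\le1/(50d)$ and $T\ge7d/\kappa$. Then $m_{\rm slow}\le m^*\le m_{\rm fast}$, and*

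1. *$m^*=m_{\rm slow}$ if $\kappa^2T\le\alpha/16$;*
2. *$m^*=m_{\rm fast}$ if $\kappa^2T\ge5000\,d^2\alpha$.*

*Proof.* Theorems 1 and 2 give the upper bounds. For the lower bounds, it suffices to play so that $(\bar M_j)$ satisfies (2) with a larger level than $\alpha$ and a smaller speed than $\kappa$. For small $\eta$, the projectors from Theorem 3, followed by $\bar M_{k+2},\bar M_{k+3},\dots$, then satisfy (2). They violate (3) for any proposed $k_0$ and $C$.

*The bound $m^*\ge m_{\rm slow}$.* Taking $q=0$ and $\bar M_j=I$ gives $m^*\ge p$.

Next put $r=d+1$. Fix the last $p-r$ parameters at their values at an interior point of $\Theta$, and measure them exactly at every sample. This leaves an estimator in dimension $r$. Let $a_k\in\mathbb R^r$ have coordinates
$$\sqrt{2/r}\,\cos(2\pi jk/T),\qquad \sqrt{2/r}\,\sin(2\pi jk/T),\qquad 1\le j\le\lfloor r/2\rfloor,$$
with the additional coordinate $r^{-1/2}$ when $r$ is odd. Then $\|a_k\|=1$ and $\|a_{k+1}-a_k\|\le2\pi d/T<\kappa$. The average of $a_ka_k^\top$ over any window of length $T$ is $I/r$.

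Play in $\mathbb R^r$ with $q=\lfloor d/2\rfloor$, choosing
$$\bar M_{k+1}=a_{k+1}a_{k+1}^\top,\qquad V_{k+1}\subset W_k\cap a_{k+1}^\perp.$$
This is always possible, and the resulting regressors in $\mathbb R^p$ have nullity $d$. Hence $m^*\ge(q+1)(r-q)=\lfloor(d+2)^2/4\rfloor$.

*The bound $m^*\ge m_{\rm fast}$.* Choose $1\le q\le d$ attaining $m_{\rm fast}$. Such a $q$ exists because $2(p-1)\ge p$. The second player always takes $\bar M_k=I-\Pi_{V_k}$. Put
$$n=\left\lfloor\frac{T}{4q+2}\right\rfloor\ge\frac{T}{12d},\qquad\phi=\frac\kappa2.$$

Play proceeds in blocks of $2q+1$ stages, each lasting $n$ rounds. Let $V^{(0)}$ be the subspace at the start of a block, with orthonormal basis $u_1,\dots,u_q$. Hold $V^{(0)}$ fixed for one stage. Then, for $i=1,\dots,q$, use one stage to move to a subspace $V^{(i)}$ as described next, and one stage to hold it.

In the $i$th moving stage, keep $U_i=V^{(i-1)}\cap u_i^\perp$ fixed. Write the current subspace as $U_i\oplus\mathbb Rv$, with $v\perp U_i$ a unit vector and initially $v=u_i$. If $w$ is a unit normal to the current subspace within $W_k$, then
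$$v^+=v\cos\psi+w\sin\psi \tag{7}$$
is a legal move. Choose $|\psi|\le\phi$ to minimize $|u_i^\top v^+|$. Either this minimum is zero, or the favorable sign of $\psi=\pm\phi$ makes it at most $|u_i^\top v|\cos\phi$. The projector changes by at most $\kappa/2$ per round. At the end of the stage,
$$1-|u_i^\top v|\ge\gamma:=1-\cos^n\phi. \tag{8}$$
The vectors $u_{i+1},\dots,u_q$ lie in $U_i$, so the construction can continue.

Let $e$ be a unit vector, and put $D_i=\operatorname{dist}(e,V^{(i)})^2$. Let $e'$ be the component of $e$ orthogonal to $U_i$. The largest eigenvalue of $u_iu_i^\top+vv^\top$ is $1+|u_i^\top v|$, so (8) gives
$$D_{i-1}+D_i=2\|e'\|^2-(u_i^\top e')^2-(v^\top e')^2\ge\gamma\|e'\|^2\ge\gamma(u_i^\top e)^2.$$
Also $D_0=1-\sum_i(u_i^\top e)^2$. Adding these relations yields $\sum_{i=0}^qD_i\ge\gamma/2$.

Every window of length $T$ contains a complete block. Its holding stages alone give an excitation level of at least
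$$\frac{n\gamma}{2T}\ge\frac{\gamma}{24d}. \tag{9}$$
Finally, $\cos\phi\le e^{-\phi^2/2}$ implies $\gamma\ge\frac12\min\{1,n\kappa^2/8\}$. The level is therefore at least
$$\min\left\{\frac1{48d},\ \frac{\kappa^2T}{4608\,d^2}\right\}>\alpha.\qquad∎$$

**Remark 3.** The range in part 1 is nonempty whenever $T\ge784d^2/\alpha$. Below the minimal order, the proof shows more than failure of (3). At every fixed time, the worst-case error divided by $\Upsilon$ tends to infinity as $\Upsilon\to0$. The same is then true of any valid worst-case error bound supplied to a safety filter.

## 5. Case Studies

### 5.1 Hölder regressors

Suppose that the samples are $M_k=M(k/T)$, where $M(t)$ is a projector of nullity at most $d$ and
$$\int_t^{t+1}M(s)\,ds\succeq\alpha I,\qquad \|M(t)-M(s)\|\le L|t-s|^\beta,\qquad 0<\beta\le1. \tag{10}$$
Pose Problem 1 for these sequences, with sampling rate $T\ge7d$.

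**Corollary 1.**

1. *If $\beta>1/2$, then $m^*\le m_{\rm slow}$ for all sufficiently large $T$. Equality holds for these $T$ if $L\ge7d$ and $\alpha\le1/(50d)$.*
2. *If $\beta<1/2$, there is $\alpha_0(d,\beta,L)>0$ such that $\alpha\le\alpha_0$ implies $m^*\ge m_{\rm fast}$ for every $T\ge7d$. Equality holds for all sufficiently large $T$.*

*Proof.* The samples satisfy (2) with $\kappa=LT^{-\beta}$ and level $\alpha-\kappa$, which is at least $\alpha/2$ for large $T$. If $\beta>1/2$, then also $\kappa^2T\to0$. Theorems 1 and 2 give the upper bounds.

For the lower bounds, it suffices to interpolate a play by a signal $\bar M(t)$ satisfying (10) with strictly better constants. Nearby samples have the form $e^{S_j}\bar M_je^{-S_j}$ with small skew-symmetric $S_j$. Interpolating the $S_j$ linearly then gives a signal that satisfies (10). For part 1, use the trigonometric curve from Theorem 4, whose Lipschitz constant is at most $2\pi d$.

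For part 2, use the same blocks as in Theorem 4. In (7), take $\psi=\pm\lambda/\sqrt n$ with independent fair signs, where $0<\lambda\le1$. Interpolate along great circles, and rescale one moving stage to a path $v:[0,1]\to\mathbb R^p$.

Each increment of $v$ is a martingale difference of norm at most $\lambda/\sqrt n$, plus a drift of norm at most $\lambda^2/(2n)$. Burkholder's inequality for Hilbert-space martingales, together with the constant speed between samples, gives
$$\mathbb E\|v(t)-v(s)\|^r\le C_r\lambda^r|t-s|^{r/2}\qquad(r\ge2).$$
Choose $r\ge4$ with $\beta<1/2-1/r$. Kolmogorov's criterion [17, Ch. I, §2] then bounds the $r$th moment of the $\beta$-Hölder seminorm $G$ of $v$ by a constant times $\lambda^r$. In particular, $\mathbb EG^4\le C_\beta\lambda^4$. On the other hand,
$$\mathbb E\|v(1)-v(0)\|^2=2\bigl(1-\cos^n(\lambda/\sqrt n)\bigr)\ge\lambda^2/2.$$
Consequently, some sign sequence satisfies
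$$G^2\ge\|v(1)-v(0)\|^2\ge\frac{\lambda^2}4+\frac{G^4}{4C_\beta\lambda^2}.$$
For that sequence, $G^2\le4C_\beta\lambda^2$. If $\lambda$ is small enough that $G\le1$, then the inequality in (8) holds with $\gamma=\lambda^2/8$. Choose such a sequence in every moving stage.

Each stage lasts at least $1/(12d)$, so its Hölder constant in real time is at most $(12d)^\beta G$. An interval of length at most $(2/L)^{1/\beta}$ meets a number of stages bounded in terms of $d,\beta,L$. On longer intervals, the bound $\|\bar M(t)-\bar M(s)\|\le1$ suffices. Thus $\lambda$ can be fixed, depending only on $d,\beta,L$, so that $\bar M$ has Hölder constant at most $L/2$.

Every unit interval contains a block, so (9) gives excitation level at least $\lambda^2/(192d)$. Take $\alpha_0=\lambda^2/(200d)$. ∎

### 5.2 Exact estimation without a noise guarantee

For $d=1$, the fast regime requires $2p-2$ states. The following example shows that exact identification alone does not require that many when $p\ge5$.

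**Theorem 5.** *Under Assumption 1 with $d=1$ and any $\kappa$, there is a semialgebraic estimator of order $p+2$ that recovers $\theta^*$ from noise-free data within $p(2T+1)$ samples.*

*Proof.* A sample of nullity zero reveals $\theta^*$, so assume that every $\Omega_k$ is a line, with unit direction $n_k$. Fix a sufficiently fine finite net of the unit sphere. Suppose that $\theta_1^*,\dots,\theta_{i-1}^*$ are already stored.

Choose a net vector $u$ with $\|M_ku\|^2<\alpha$. On $\Omega_k$,
$$\|\theta\|^2=Q(u^\top\theta) \tag{11}$$
for a quadratic polynomial $Q$ with leading coefficient $(u^\top n_k)^{-2}$. Store its three coefficients. Within $T$ samples, there is a time $j$ with $\|M_ju\|^2\ge\alpha$. On $\Omega_j$, equation (11) is quadratic with leading coefficient
$$1-\frac{(u^\top n_j)^2}{(u^\top n_k)^2}>0.$$
It has at most two solutions, one of which is $\theta^*$. Overwrite their first $i-1$ coordinates by the known values, and write the results as $c\pm h$. If $h=0$, then $c=\theta^*$.

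Otherwise store $c$, the scalar $h_i$, and a net vector $u'$ at distance less than $\alpha$ from $h/\|h\|$. Within $T$ further samples, there is a time $l$ with $\|M_lu'\|^2\ge\alpha$. Then $u'^\top M_lh>0$, so the sign of
$$u'^\top(y_l-M_lc)=\pm\,u'^\top M_lh$$
identifies the correct candidate. This gives $\theta_i^*=c_i\pm h_i$.

The first part uses at most $p+2$ real states, and the second uses $p+1$. Repeat for $i=1,\dots,p$. ∎

The saving comes from the curvature of the surface (11). When the next line is tangent to that surface, a small measurement error causes a much larger parameter error. Theorem 4 shows that, in the fast regime, no tame estimator of order below $2p-2$ can attain a proportional error bound.

## 6. Conclusion

The cost of a moving nullspace in fixed-time adaptation was determined for tame sampled-data estimators with noise-proportional error. In the ranges of Theorem 4, the minimal order is $\max\{p,\lfloor(d+2)^2/4\rfloor\}$ for slow motion and $\max_{q\le d}(q+1)(p-q)$ for fast motion. The transition was located, in terms of $\kappa^2T/\alpha$, up to a factor of order $d^2$.

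The order within that gap remains open, as does the order of exact noise-free estimation under arbitrary switching for general $d$. The lower bounds do not cover updates that are continuous but not definable, or controllers that can choose the regressor themselves.

## References

[1] M. Black, E. Arabi and D. Panagou. Fixed-time parameter adaptation for safe control synthesis. arXiv:2204.10453, 2022.

[2] H. Ríos, D. Efimov, J. A. Moreno, W. Perruquetti and J. G. Rueda-Escobedo. Time-varying parameter identification algorithms: Finite and fixed-time convergence. *IEEE Trans. Automat. Control*, 62, 2017.

[3] V. Adetola and M. Guay. Finite-time parameter estimation in adaptive control of nonlinear systems. *IEEE Trans. Automat. Control*, 53, 2008.

[4] J. Wang, D. Efimov and A. A. Bobtsov. On robust parameter estimation in finite-time without persistence of excitation. *IEEE Trans. Automat. Control*, 65, 2020.

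[5] A. Saoud, R. S. Johnson and R. G. Sanfelice. Robust hybrid finite-time parameter estimation without persistence of excitation. arXiv:2603.02534, 2026.

[6] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27, 1980.

[7] Z.-Q. Luo and J. N. Tsitsiklis. On the communication complexity of distributed algebraic computation. *J. ACM*, 40, 1993.

[8] R. Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.

[9] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. *J. ACM*, 66, 2019.

[10] Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[11] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[12] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

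[13] J. Spencer. Balancing games. *J. Combin. Theory Ser. B*, 23, 1977.

[14] R. V. Kohn and S. Serfaty. A deterministic-control-based approach to motion by curvature. *Comm. Pure Appl. Math.*, 59, 2006.

[15] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[16] L. van den Dries, A. Macintyre and D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.*, 140, 1994.

[17] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.
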